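\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\WMG}{\textsf{WMG}\xspace}
\newcommand{\WMGs}{\textsf{WMG}s\xspace}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Size and complexity of the codimension\\ of two-dimensional simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how many weighted majority games are needed to rewrite an intersection of two such games as a union, and how hard this number, the codimension, is to compute. With $n$ players its largest value is $\Theta(2^n/n^2)$, and the order is the same for intersections of any fixed number $d\ge2$ of games. Deciding whether the codimension is at most $k$ is NEXP-complete when the weights and $k$ are written in binary. For some $\varepsilon>0$ it is even NEXP-hard to approximate within a factor $n^{\varepsilon}$. The same statements hold for the dimension of a union.

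\medskip
\noindent
\textbf{Keywords:} Simple games, Weighted majority games, Dimension, Codimension, NEXP-completeness\\
\textbf{MSC:} 91B12, 91A12, 68Q17
\end{abstract}

\section{Introduction and preliminaries}

Every simple game is an intersection of weighted majority games, and also a union of them. Kurz, Molinero, Olsen and Serna~\cite{KMOS16} showed that passing from one form to the other can increase the size exponentially, and that finding the least possible size is NP-hard. We determine the order of this increase for every fixed number of given games, and the exact complexity of the corresponding decision problem.

A \emph{simple game} $\Gamma=(N,\cW)$ consists of the players $N=\{1,\dots,n\}$ and a family $\cW$ of \emph{winning coalitions} that is closed under supersets, with $\emptyset\notin\cW$ and $N\in\cW$. All other coalitions are \emph{losing}. We identify coalitions with vectors in $\{0,1\}^n$. Unions, intersections and inclusions of games refer to their winning coalitions.

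The \emph{weighted majority game} (\WMG) $[q;w_1,\dots,w_n]$ has a quota $q>0$ and weights $w_i\ge0$, and $S$ wins in it when $w(S)=\sum_{i\in S}w_i\ge q$. The quota and weights can be chosen as integers of $O(n\log n)$ bits~\cite{Mur71}. In computational problems, \WMGs are given by integers in binary. The \emph{dimension} $\dim(\Gamma)$ is the smallest number of \WMGs with intersection $\Gamma$~\cite{TZ99}, and the \emph{codimension} $\codim(\Gamma)$ is the smallest number with union $\Gamma$~\cite{FM10}. A \emph{combination} of $d$ \WMGs is a game obtained from them by unions and intersections, where each may be used repeatedly; compare~\cite{FEW09}.

The dimension of a general simple game can be as large as $\frac1n\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/n^{3/2})$~\cite{OKM16}. The known bounds are much smaller for games that have a short representation of the opposite type. The example in~\cite{KMOS16} has dimension $n/2$ and codimension $2^{n/2-1}$. After work of O'Dwyer and Slinko~\cite{OS17} on complete games, Kurz~\cite[Theorem~3.7]{Kur20} proved a lower bound of $2^{n/2-o(n)}$ on the dimension of a game which is a union of two \WMGs.

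On the computational side, NP-hardness was proved in~\cite{DW06} for the dimension of an intersection, and in~\cite{KMOS16} for the remaining variants. Whether $k$ games suffice is a question in $\Sigma_2^p$ as long as $k$ is polynomially bounded; see~\cite{Woe21} and the recent account in~\cite{LMS26}. When an intersection is rewritten as a union, however, the optimal $k$ can be exponential.

We prove two results, each of which also holds in dual form.
\begin{itemize}
\item For fixed $d\ge2$, the largest codimension of an $n$-player game of dimension at most $d$ is $\Theta(2^n/n^2)$ (Theorem~\ref{thm:size}).
\item With weights and $k$ in binary, deciding whether an intersection of two \WMGs has codimension at most $k$ is NEXP-complete. Hardness persists with a gap of $n^\varepsilon$ for some $\varepsilon>0$ (Theorem~\ref{thm:nexp}).
\end{itemize}

Two lemmas are used throughout. In the \emph{dual} game $\Gamma^*$, a coalition wins when its complement loses in $\Gamma$. For integer data, the dual of $[q;w]$ is $[w(N)-q+1;w]$. This gives the following known fact; see~\cite[Lemma~2]{KMOS16}.

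\begin{lemma}\label{lem:dual}
Duality maps \WMGs to \WMGs in polynomial time and exchanges unions with intersections. In particular, $\dim(\Gamma)=\codim(\Gamma^*)$.
\end{lemma}

Our lower bounds use games of one special form. Let $\omega$ be a vector of $n$ positive integers, $t$ a positive integer, and $c$ an affine function with integer coefficients. Put
\[
 B=\{z\in\{0,1\}^n:\omega\cdot z=t\},\qquad Z=\{z\in B:c(z)=0\},
\]
and assume $Z\ne\emptyset$. Let $\Gamma(\omega,t,c)$ be the game in which $z$ wins if $\omega\cdot z>t$ or $z\in Z$. Call $Y\subseteq Z$ \emph{separable} if some affine function is nonnegative on $Y$ and negative on $B\setminus Z$. Parts (b) and (c) below adapt the usual covering and trading arguments~\cite{KN16,TZ99} to these games.

\begin{lemma}\label{lem:layer}
Let $\Gamma=\Gamma(\omega,t,c)$.
\begin{enumerate}
\item[(a)] $\Gamma$ is the intersection of two \WMGs, computable in polynomial time.
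\item[(b)] $\codim(\Gamma)$ is the least number of separable sets that cover $Z$.
\item[(c)] If $z,z'\in Z$ and $z+z'=y+y'$ with $y,y'\in B\setminus Z$, then no separable set contains both $z$ and $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the integer $M$ exceed the sum of the absolute values of the coefficients of $c$, including its constant term. The two inequalities $M(\omega\cdot z-t)\pm c(z)\ge0$ have positive weights and quotas. Both hold if $\omega\cdot z>t$, and both fail if $\omega\cdot z<t$. On $B$ they hold together exactly when $c(z)=0$.

(b) If $[q;w]\subseteq\Gamma$, the function $w\cdot z-q$ shows that the members of $Z$ winning in $[q;w]$ form a separable set. Conversely, let $f$ witness that a nonempty set $Y$ is separable. For large $M'$, the inequality $M'(\omega\cdot z-t)+f(z)\ge0$ defines a \WMG contained in $\Gamma$. In it, all members of $Y$ and all $z$ with $\omega\cdot z>t$ win.

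(c) Every affine function $f$ satisfies $f(z)+f(z')=f(y)+f(y')$.
\end{proof}

\section{Complexity of changing the representation}

We begin with a game of dimension two whose codimension is within a polynomial factor of $2^n$. Lower bounds from constant weight codes appear in~\cite{ZT83,OKM16}, and the codes of Graham and Sloane~\cite{GS80} prescribe the sum of the elements of a set modulo $n$. If the sum is prescribed exactly, two \WMGs suffice to describe the game.

\begin{example}\label{ex:gap}
Let $n\ge8$ and $k=\lfloor n/2\rfloor$. Let $s$ be the most frequent value of $\sum_{i\in S}i$ among the $k$-subsets $S$ of $N$, and put
\[
 \Gamma=[n^2k+s;\ n^2+1,\dots,n^2+n]\ \cap\ [n^2k-s;\ n^2-1,\dots,n^2-n].
\]
This is $\Gamma(\omega,k,c)$ with $\omega=(1,\dots,1)$ and $c(z)=\sum_i iz_i-s$, because $|c(z)|<n^2$. Thus $Z$ consists of the $k$-subsets with sum $s$.

Given distinct $S,S'\in Z$, exchange some $i\in S\setminus S'$ with some $j\in S'\setminus S$. The new sets have sums $s\pm(j-i)\ne s$, so no separable set contains both $S$ and $S'$. Every single member of $Z$ is separable, being a vertex of the cube. Hence $\codim(\Gamma)=|Z|$ by Lemma~\ref{lem:layer}.

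The sum of a random $k$-subset has variance $\sigma^2=k(n-k)(n+1)/12$. By Chebyshev's inequality, at least three quarters of the $k$-subsets have their sum in a set of at most $4\sigma+1\le n^{3/2}$ integers. Also $\binom nk\ge2^n/\sqrt{2n+2}\ge\frac23\,2^n/\sqrt n$. Therefore
\[
 \codim(\Gamma)=|Z|\ge\frac{2^{n-1}}{n^2}\ge2 .
\]
In particular $\Gamma$ is not weighted, so $\dim(\Gamma)=2$.
\end{example}

For the matching upper bound we cover the coalitions by small Hamming balls, an old device for threshold representations (see, e.g.,~\cite{ZL88}). We choose balls of radius two in such a way that a single \WMG suffices on all but a fraction $O(1/n)$ of them. Two published results are needed.

\begin{itemize}
\item[(C)] (Cooper, Ellis and Kahng~\cite[Corollary~8]{CEK02}.) Every set $I$ of size $m\ge1$ has a family $\cC$ of $O(2^m/m^2)$ subsets such that each subset of $I$ arises from a member of $\cC$ by deleting at most two elements.
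\item[(H)] (Hal\'asz~\cite[Theorem~1]{Hal77}.) Let $\delta>0$ and $u_1,\dots,u_m\in\mathbb R^2$. Suppose that for each unit vector $\eta$, at least $\delta m$ indices satisfy $|\eta\cdot u_i|\ge1$. Then an open unit disc contains $O_\delta(2^m/m)$ of the sums $\sum_i\pm u_i$, counted with multiplicity.
\end{itemize}
After a translation, a rescaling and a covering by boundedly many discs, (H) gives the same bound for the subset sums in any square of side $16$.

For $I,T\subseteq N$ define the ball
\[
 D_I(T)=\{T\setminus J: J\subseteq T\cap I,\ |J|\le2\}.
\]
A family of coalitions \emph{generates} the game whose winning coalitions are the supersets of its members.

\begin{lemma}\label{lem:ball}
Let $T$ be a winning coalition of a simple game $\Gamma$.
\begin{enumerate}
\item[(a)] The winning coalitions among $T$ and the sets $T\setminus\{i\}$ generate a \WMG.
\item[(b)] If $\Gamma$ is a \WMG, its winning coalitions in $D_I(T)$ generate a \WMG.
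\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we define weights $w'$ vanishing outside $T$, and a number $\rho$, such that $S$ wins in the generated game exactly when $w'(T\setminus S)\le\rho$. The quota $w'(T)-\rho$ is then positive, because $\emptyset$ loses.

(a) For $i\in T$, take $w'_i=1$ if $T\setminus\{i\}$ wins and $w'_i=2$ otherwise. Take $\rho=1$.

(b) Let $\Gamma=[q;w]$, $\alpha=w(T)-q$ and $I'=\{i\in T\cap I:w_i\le\alpha\}$. A coalition $S$ wins in the generated game exactly when $J=T\setminus S$ satisfies $J\subseteq I'$, $|J|\le2$ and $w(J)\le\alpha$. Put $M=\alpha+1$ and $\rho=2M+\alpha$. Take $w'_i=M+w_i$ on $I'$, and $w'_i=\rho+1$ on $T\setminus I'$. Then $w'(J)\le\rho$ forces $J\subseteq I'$. For such $J$, it always holds if $|J|\le1$, is equivalent to $w(J)\le\alpha$ if $|J|=2$, and fails if $|J|\ge3$.
\end{proof}

Two games \emph{cross} on a family of coalitions if the family has a member winning only in the first game and a member winning only in the second.

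\begin{lemma}\label{lem:cross}
Let $0<\delta\le1/2$. For any two \WMGs on $N$ there is a set $E$ of at most $2\delta n$ players with the following property. If $T_0\subseteq I\subseteq N\setminus E$ and $|I|\le\delta n/2$, then the two games cross on $D_I(T_0\cup R)$ for only $O_\delta(2^{n-|I|}/n)$ sets $R\subseteq N\setminus I$.
\end{lemma}

\begin{proof}
Let the games be $[p;a]$ and $[q;b]$. Write $v_i=(a_i,b_i)$ and $v(S)=\sum_{i\in S}v_i$. Define
\[
 \Omega=\{\theta\in\mathbb R^2: |\theta\cdot v_i|>1\text{ for at most }\delta n\text{ players }i\}.
\]
This is the union, over all sets $E'$ of at most $\delta n$ players, of the symmetric polyhedra $\{\theta:|\theta\cdot v_i|\le1\text{ for all }i\notin E'\}$. It is closed and contains a neighbourhood of the origin.

Suppose first that one of these polyhedra is unbounded, and let $E$ be its set $E'$. The vectors $v_i$ with $i\notin E$ do not span the plane, so they are nonnegative multiples of one nonnegative vector. The vectors $v(S)$ with $S\in D_I(T)$ are then totally ordered componentwise, and the games never cross on $D_I(T)$.

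Otherwise $\Omega$ is compact. Choose $\theta_1,\theta_2\in\Omega$ maximizing $|\det(\theta_1,\theta_2)|$. They form a basis, in which every member of $\Omega$ has both coordinates in $[-1,1]$ by Cramer's rule. Put
\[
 \Phi(v)=2(\theta_1\cdot v,\ \theta_2\cdot v),\qquad E=\{i:\|\Phi(v_i)\|_\infty>2\}.
\]
Then $|E|\le2\delta n$. For a Euclidean unit vector $\eta$, the vector $2\eta_1\theta_1+2\eta_2\theta_2$ has a coordinate of absolute value at least $\sqrt2$ in this basis, so it is not in $\Omega$. Hence more than $\delta n$ players satisfy $|\eta\cdot\Phi(v_i)|>1$, and at least $\delta n/2$ of them lie outside $I$. Thus (H) applies, with $\delta/2$ in place of $\delta$, to the vectors $\Phi(v_i)$ with $i\notin I$.

Now suppose that the games cross on $D_I(T)$, where $T=T_0\cup R$. Let $T\setminus J$ win only in the first game and $T\setminus J'$ only in the second. For $P=v(T)-(p,q)$, $X=v(J)$ and $Y=v(J')$ this means
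\[
 0\le X_1\le P_1<Y_1,\qquad 0\le Y_2\le P_2<X_2 .
\]
So $\Delta=Y_1X_2-X_1Y_2$ is positive, and $P=\lambda X+\mu Y$ with
\begin{align*}
 \Delta\lambda&=Y_1P_2-Y_2P_1, & \Delta(1-\lambda)&=Y_1(X_2-P_2)+Y_2(P_1-X_1),\\
 \Delta\mu&=X_2P_1-X_1P_2, & \Delta(1-\mu)&=X_2(Y_1-P_1)+X_1(P_2-Y_2).
\end{align*}
All four expressions are nonnegative, so $\lambda,\mu\in[0,1]$. Each of $J$ and $J'$ has at most two players, none of them in $E$. It follows that $\|\Phi(P)\|_\infty\le8$. Thus $\sum_{i\in R}\Phi(v_i)$ lies in a square of side $16$ that does not depend on $R$. Since $n-|I|\ge n/2$, (H) gives the claim.
\end{proof}

These two lemmas show that Example~\ref{ex:gap} is optimal up to a constant factor.

\begin{theorem}\label{thm:size}
For every $d\ge2$ there is a constant $C_d$ such that every combination of $d$ \WMGs on $n$ players has dimension and codimension at most $C_d\,2^n/n^2$. Consequently, for $n\ge8$,
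\[
 \frac12\cdot\frac{2^n}{n^2}\ \le\ \max\{\codim(\Gamma):\Gamma\text{ has $n$ players},\ \dim(\Gamma)\le d\}\ \le\ C_d\,\frac{2^n}{n^2},
\]
and the same holds with $\dim$ and $\codim$ exchanged.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual} and Example~\ref{ex:gap}, it suffices to bound the codimension of a combination $\Gamma$ of \WMGs $\Gamma_1,\dots,\Gamma_d$ for large $n$. Implied constants may depend on $d$.

Apply Lemma~\ref{lem:cross} with $\delta=1/(2d^2)$ to every pair of these games. The exceptional sets together contain at most $n/2$ players. Choose a set $I$ of $\lfloor\delta n/2\rfloor$ other players, and a family $\cC$ for $I$ as in (C). Call the sets $T_0\cup R$ with $T_0\in\cC$ and $R\subseteq N\setminus I$ \emph{centres}. There are $O(2^n/n^2)$ centres $T$, and their balls $D_I(T)$ cover all coalitions. A centre is \emph{bad} if two of the given games cross on its ball. By Lemma~\ref{lem:cross}, there are $O(2^n/n^3)$ bad centres.

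If $T$ is not bad, the restrictions of $\Gamma_1,\dots,\Gamma_d$ to $D_I(T)$ form a chain under inclusion. A chain is closed under unions and intersections, so $\Gamma$ agrees on $D_I(T)$ with some $\Gamma_j$. By Lemma~\ref{lem:ball}(b), the winning coalitions of $\Gamma$ in this ball, if there are any, generate a \WMG. This \WMG is contained in $\Gamma$.

If $T$ is bad, apply Lemma~\ref{lem:ball}(a) to $\Gamma$ and each winning coalition among $T$ and the sets $T\setminus\{i\}$. This gives at most $n+1$ \WMGs contained in $\Gamma$, which together cover the winning coalitions in $D_I(T)$.

The union of all these \WMGs is $\Gamma$, and their number is
\[
 O(2^n/n^2)+(n+1)\,O(2^n/n^3)=O(2^n/n^2).\qedhere
\]
\end{proof}

\section{Computational complexity of the codimension}

Theorem~\ref{thm:size} concerns the length of the new representation. The codimension itself has at most $n$ bits, so the size of the output gives no lower bound on the time needed to compute it. We obtain such a bound by encoding an exponentially large covering problem in two \WMGs.

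A \emph{succinct hypergraph} $H$ is a Boolean circuit that maps each $m$-bit number $e$, called an \emph{edge}, to a list $v_1(e),\dots,v_K(e)$ of $m$-bit numbers, its \emph{vertices}. Here $m,K\ge1$, and the size of the circuit includes its inputs and outputs. A list may have repeated entries, and different edges may have the same list.

Let $\tau(H)$ be the least size of a \emph{hitting set}, that is, a set of vertices meeting every edge. A family of edges is \emph{intersecting} if any two of its members share a vertex. Let $\kappa(H)$ be the least number of intersecting families that cover all edges. Clearly $\kappa(H)\le\tau(H)\le2^m$. We pad the names of edges and vertices to a common length without further comment. This only repeats edges and adds unused vertices, so it changes neither parameter.

\begin{lemma}\label{lem:red}
From a succinct hypergraph $H$ one can compute in polynomial time two \WMGs whose intersection $\Gamma$ satisfies $\kappa(H)\le\codim(\Gamma)\le\tau(H)$.
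\end{lemma}

\begin{proof}
We construct a game $\Gamma(\omega,t,c)$ in which $Z$ has one point for each edge, while $B\setminus Z$ consists of the outcomes of trades between disjoint edges.

\emph{Circuits as equations.} For $0/1$ variables, the equation $\xi+\xi'+2\zeta-\eta=2$ forces $\zeta=\mathrm{NAND}(\xi,\xi')$, and then holds for exactly one $\eta$. In this standard way, a circuit yields a system of linear equations with exactly one $0/1$ solution for each input. A number whose bits the circuit computes is a linear form in the variables.

Put $h(e)=e+2^{m+1}e^2$. The value $h(e)+h(f)$ determines $e+f$ and $e^2+f^2$. Therefore
\begin{equation}\label{eq:sidon}
 h(e)+h(f)=h(e')+h(f')\quad\Longrightarrow\quad (e',f')\in\{(e,f),(f,e)\}.
\end{equation}
In particular, $h$ is injective.

We use two circuits of polynomial size. On input $e$, the first computes $h(e)$, $h(e)^2$ and the coefficients of the polynomial $\prod_{i=1}^K(X+v_i(e))^2$. Let $\beta(e)$ be the corresponding solution of its system. There are integer linear forms $\lambda$ and $\mu$, and for each vertex $v$ a linear form $\pi_v$, such that
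\[
 \lambda(\beta(e))=h(e),\qquad \mu(\beta(e))=h(e)^2,\qquad
 \pi_v(\beta(e))=\prod_{i=1}^K(v_i(e)-v)^2 .
\]
The form $\pi_v$ evaluates the polynomial at $X=-v$. It is used only in the analysis.

On input $(e,f)$, the second circuit computes $h(e)+h(f)$ and tests whether the edges $e$ and $f$ are disjoint. Add the equation saying that the test succeeds. We obtain an integer system $Ag=b$ in variables $g\in\{0,1\}^p$, and an integer vector $\sigma$, with
\begin{equation}\label{eq:cert}
 \{\sigma\cdot g: g\in\{0,1\}^p,\ Ag=b\}=\{h(e)+h(f): e,f\text{ disjoint}\}.
\end{equation}

\emph{The system.} Take $2p+2$ blocks of variables $x,x',y_1,y_1',\dots,y_p,y_p'$. Impose the system of the first circuit on each block, and add the equations
\begin{align}
 \lambda(y_j)+\lambda(y_j')&=\lambda(x)+\lambda(x') &&\text{for all }j,\label{eq:pair}\\
 \sum_jA_{ij}\bigl(\lambda(y_j)-\lambda(x)\bigr)&=b_i\bigl(\lambda(x')-\lambda(x)\bigr)&&\text{for all rows }i,\label{eq:rows}\\
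 \sum_j\sigma_j\bigl(\lambda(y_j)-\lambda(x)\bigr)&=\mu(x')-\mu(x).\label{eq:link}
\end{align}
We list all $0/1$ solutions. Let $x=\beta(e)$ and $x'=\beta(f)$. By~\eqref{eq:sidon}, equation~\eqref{eq:pair} says that $(y_j,y_j')$ is $(\beta(e),\beta(f))$ or $(\beta(f),\beta(e))$.

If $e=f$, all blocks equal $\beta(e)$, and \eqref{eq:rows} and \eqref{eq:link} hold trivially. Call this solution $z_e$.

If $e\ne f$, put $g_j=1$ when $y_j=\beta(f)$, and $g_j=0$ otherwise. Then $\lambda(y_j)-\lambda(x)=g_j\,(h(f)-h(e))$. After division by $h(f)-h(e)$, equations \eqref{eq:rows} and \eqref{eq:link} become
\[
 Ag=b,\qquad \sigma\cdot g=h(e)+h(f).
\]
Each such $g$ gives one solution $z_{e,f,g}$. By \eqref{eq:sidon} and \eqref{eq:cert}, such a $g$ exists if and only if $e$ and $f$ are disjoint. The conditions on $g$ are symmetric in $e$ and $f$, and comparing blocks gives
\begin{equation}\label{eq:trade}
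 z_{e,f,g}+z_{f,e,g}=z_e+z_f .
\end{equation}

\emph{One equation with positive coefficients.} For each variable $\xi$, add a variable $\bar\xi$ and the equation $\xi+\bar\xi=1$. Every solution extends uniquely. We keep the names of the solutions, and \eqref{eq:trade} remains true. Let $n$ be the total number of variables.

Write the equations as $\varphi_0(z)=\dots=\varphi_{r-1}(z)=0$, and append the implied equation $\varphi_r(z)=\sum_i z_i-n/2=0$. Let the integer $Q$ exceed the sum of the absolute values of all their coefficients, including constant terms. Define $\omega$ and $t$ by
\[
 \omega\cdot z-t=\sum_{i=0}^rQ^i\varphi_i(z).
\]
On $\{0,1\}^n$ each $\varphi_i$ is an integer of absolute value less than $Q$, so the sum vanishes only when all $\varphi_i$ do. Thus $B$ is exactly the set of solutions. Each entry of $\omega$ is at least $Q^r-Q^{r-1}(Q-1)>0$, and $t=\omega\cdot z_e>0$. All these numbers can be computed in polynomial time.

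\emph{The codimension.} Let $c(z)=\lambda(x)-\lambda(x')$ and $\Gamma=\Gamma(\omega,t,c)$. Lemma~\ref{lem:layer}(a) provides the two \WMGs. The set $Z$ consists of the points $z_e$, and $B\setminus Z$ of the points $z_{e,f,g}$. By \eqref{eq:trade} and Lemma~\ref{lem:layer}(c), every separable set corresponds to an intersecting family. Lemma~\ref{lem:layer}(b) now gives $\codim(\Gamma)\ge\kappa(H)$.

For a vertex $v$, consider the function $-\pi_v(x)-\pi_v(x')$. It vanishes at $z_e$ whenever $e$ contains $v$. It is negative at every $z_{e,f,g}$, since disjoint edges cannot both contain $v$. So $\{z_e: e\text{ contains }v\}$ is separable, and $\codim(\Gamma)\le\tau(H)$.
\end{proof}

The two bounds in Lemma~\ref{lem:red} come within a factor of two of each other once every vertex is replaced by many copies.

\begin{lemma}\label{lem:blow}
From a succinct hypergraph $H$ one can compute in polynomial time a positive integer $u$ and a succinct hypergraph $H'$ with
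\[
 \tfrac12\,u\,\tau(H)\le\kappa(H')\le\tau(H')\le u\,\tau(H).
\]
\end{lemma}

\begin{proof}
Let $u$ be the least power of two exceeding $2^{K+m}K^4$. The vertices of $H'$ are the copies $(v,s)$, $0\le s<u$, of the vertices $v$ of $H$. For each edge $e$ and all $0\le s_1,\dots,s_K<u$, the hypergraph $H'$ has a copy of $e$ with vertices $(v_1(e),s_1),\dots,(v_K(e),s_K)$. Taking all copies of a hitting set shows that $\tau(H')\le u\,\tau(H)$.

Cover $H'$ by $\kappa=\kappa(H')\le u2^m$ intersecting families. For each family whose members have a common vertex, mark one such vertex. Let $U$ be the set of vertices of $H$ with at least $u/2$ marked copies. Then $|U|\le2\kappa/u$, so it suffices to show that $U$ is a hitting set.

Suppose that an edge $e$ misses $U$, and choose a copy of $e$ uniformly at random. With probability at least $2^{-K}$ it has no marked vertex. In that case it belongs to one of the families without a common vertex.

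Consider such a family and fix a member $f$. For each vertex $a$ of $f$, choose a member $f_a$ that avoids $a$. Every member contains some $a\in f$ and some $a'\in f_a$. Hence every member contains one of at most $K^2$ fixed pairs of distinct vertices. The random copy of $e$ contains a given pair with probability at most $K^2/u^2$, because the two vertices must occupy different positions. Summing over pairs and families gives
\[
 2^{-K}\le\kappa K^4/u^2\le2^mK^4/u,
\]
contrary to the choice of $u$.
\end{proof}

It remains to show that $\tau$ is hard to approximate. Fix a NEXP-complete language $L$. We use the following standard two-prover protocol for inputs of length $\ell\ge2$.

\begin{itemize}
\item[(P)] A polynomial-time verifier draws $r$ uniformly from $R=\{0,1\}^{\mathrm{poly}(\ell)}$. It sends questions $x(r)$ and $y(r)$ to two provers who cannot communicate. They return answers $a$ and $b$ from an alphabet $\Sigma$ of size $\mathrm{poly}(\ell)$, and the verifier accepts or rejects $(r,a,b)$. If the input is in $L$, some pair of deterministic strategies is always accepted. Otherwise every pair of strategies, even randomized, is accepted with probability less than $1/(32\ell^2)$.
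\end{itemize}
Indeed, $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ with perfect completeness (\cite{BFL91,ALMSS98}; see~\cite[Chapter~11]{AB09}). The simulation of~\cite{FRS94} gives a two-prover protocol with answers of constant length and error bounded away from one. By Raz's theorem~\cite{Raz98}, the error decreases exponentially under parallel repetition, so $O(\log\ell)$ repetitions give (P).

The next reduction is a variant of the set cover reduction of Lund and Yannakakis~\cite{LY94}. It needs no assumption on the distribution of the questions.

\begin{lemma}\label{lem:gap}
From an input of length $\ell\ge2$ one can compute in polynomial time a succinct hypergraph $H$ such that $\tau(H)\le|R|$ if the input is in $L$, and $\tau(H)>2\ell|R|$ otherwise.
\end{lemma}

\begin{proof}
The \emph{proper} vertices are the triples $(r,a,b)$ accepted by the verifier. A \emph{test} is a tuple $(r,r',r'',P,Q)$ with $P,Q\subseteq\Sigma$, $x(r')=x(r)$ and $y(r'')=y(r)$. It contains the proper vertices of the following three kinds:
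\begin{enumerate}
\item[(i)] $(r,a,b)$ with $a\in P$ and $b\in Q$;
\item[(ii)] $(r',a,b)$ with $a\notin P$;
\item[(iii)] $(r'',a,b)$ with $b\notin Q$.
\end{enumerate}
Let $D$ be the least power of two exceeding $2\ell|R|$. For each test create $D$ edges, each consisting of the vertices of the test and one new private vertex. An edge has a name of polynomial length, and its at most $3|\Sigma|^2+1$ vertices can be listed in polynomial time. A name that violates the conditions on $r'$ and $r''$ is read as if $r'=r''=r$. This defines a succinct hypergraph.

Suppose that the input is in $L$, and take strategies that are always accepted. For each $r$ select the vertex $(r,a,b)$ given by these strategies. Consider a test, and let $(a,b)$ be the answers on its first entry $r$. If $a\notin P$, the vertex selected for $r'$ belongs to the test. If $b\notin Q$, the one selected for $r''$ does. Otherwise the one selected for $r$ does. Hence $\tau(H)\le|R|$.

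Conversely, let $U$ be a hitting set with $|U|\le2\ell|R|$. Since $|U|<D$, it contains a proper vertex of every test. Put $U_r=\{(a,b):(r,a,b)\in U\}$. A test with $r'=r''=r$ shows that $U_r\neq\emptyset$. Call $r$ \emph{light} if $|U_r|\le4\ell$. At least half of all $r$ are light.

For each question $x$ sent to the first prover on some light string, fix one such string $r_x$, and let $P_x$ be the set of first coordinates in $U_{r_x}$. Define $r_y$ and $Q_y$ likewise for the second prover, using second coordinates. The provers answer independently and uniformly from $P_x$ and $Q_y$, and arbitrarily on other questions.

Let $r$ be light, with questions $x$ and $y$. For the test $(r,r_x,r_y,P_x,Q_y)$, the set $U$ has no vertex of kind (ii) or (iii). So it has one of kind (i), and some pair in $P_x\times Q_y$ is accepted on $r$. The provers therefore succeed with probability at least $\frac12(4\ell)^{-2}=1/(32\ell^2)$. By (P), the input is in $L$.
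\end{proof}

Putting the three reductions together gives our main complexity result.

\begin{theorem}\label{thm:nexp}
Let $\Gamma$ be given as an intersection of $d$ \WMGs on $n$ players, where $d\ge2$ is fixed or $d$ is part of the input. Let the weights, the quotas and a positive integer $k$ be written in binary.
\begin{enumerate}
\item[(a)] Deciding whether $\codim(\Gamma)\le k$ is NEXP-complete under polynomial-time many-one reductions.
\item[(b)] For some absolute constant $\varepsilon>0$, it is NEXP-hard to distinguish $\codim(\Gamma)\le k$ from $\codim(\Gamma)>n^\varepsilon k$.
\item[(c)] A representation of $\Gamma$ as a union of at most $n\cdot\codim(\Gamma)$ \WMGs can be found in deterministic exponential time.
\end{enumerate}
The dual statements hold for the dimension of a union of $d$ \WMGs.
\end{theorem}

\begin{proof}
(b) Games may be repeated, so it suffices to treat $d=2$. Given an input of length $\ell\ge2$, apply Lemma~\ref{lem:gap} to obtain $H$, Lemma~\ref{lem:blow} to obtain $u$ and $H'$, and Lemma~\ref{lem:red} to $H'$ to obtain $\Gamma$. Put $k=u|R|$. If the input is in $L$, then
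\[
 \codim(\Gamma)\le\tau(H')\le u\,\tau(H)\le k .
\]
Otherwise
\[
 \codim(\Gamma)\ge\kappa(H')\ge\tfrac12\,u\,\tau(H)>\ell k .
\]
The construction takes polynomial time, so $n\le\ell^C$ for a constant $C$. Take $\varepsilon=1/C$.

(a) Hardness follows from (b). For membership, note that $\codim(\Gamma)<2^n$, since each single winning coalition generates a \WMG. Guess at most $\min\{k,2^n\}$ \WMGs with numbers of $O(n\log n)$ bits, and compare their union with $\Gamma$ on all coalitions.

(c) List the $2^{O(n^2\log n)}$ representations with numbers of $O(n\log n)$ bits, and keep the \WMGs contained in $\Gamma$. Use them to cover the winning coalitions greedily. There are at most $2^n-1$ winning coalitions, so the greedy cover is within a factor $\sum_{j=1}^{2^n-1}1/j\le n$ of the optimum~\cite{Joh74}.

The dual statements follow from Lemma~\ref{lem:dual}.
\end{proof}

The value $d=2$ is the smallest possible, as a single \WMG has codimension one. By part (c), the exponent in part (b) cannot reach $1$ unless $\mathrm{EXP}=\mathrm{NEXP}$. Unlike NP-hardness, the theorem also yields lower bounds that rest on no unproved hypothesis.

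\begin{corollary}
The decision problem in Theorem~\ref{thm:nexp}(a) is not in NP. Moreover, there are $\gamma,\varepsilon>0$ such that no deterministic algorithm with running time $O(2^{s^\gamma})$ on inputs of length $s$ always returns, for a given intersection $\Gamma$ of two \WMGs, a number between $\codim(\Gamma)$ and $n^\varepsilon\codim(\Gamma)$.
\end{corollary}

\begin{proof}
By the time hierarchy theorems~\cite{AB09}, $\mathrm{NP}\ne\mathrm{NEXP}$, and some language in EXP cannot be decided in deterministic time $O(2^{2\ell})$. The first fact gives the first claim. The language in the second fact reduces to the problem in Theorem~\ref{thm:nexp}(b), with instances of length at most $\ell^{C'}$ for some constant $C'$. For $\gamma=1/C'$, comparing the returned number with $n^\varepsilon k$ would decide it in time $O(2^{2\ell})$.
\end{proof}

\section{Future work}

Theorem~\ref{thm:size} treats $d$ as a constant. Unrestricted simple games reach codimension of order $2^n/n^{3/2}$, and we do not know how fast the dimension must grow to allow this. The leading constant for $d=2$ is also open.

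Our reduction uses exponentially large weights, although Example~\ref{ex:gap} shows that weights of order $n^2$ already permit an exponential codimension. The complexity for two games with weights in unary remains to be determined, as does the case of complete simple games. Finally, it would be of interest to close the gap between the factors $n^\varepsilon$ and $n$ in Theorem~\ref{thm:nexp}.

\begin{thebibliography}{99}

\bibitem{AB09}
S.~Arora and B.~Barak.
\newblock {\em Computational Complexity: A Modern Approach}.
\newblock Cambridge University Press, 2009.

\bibitem{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
\newblock Proof verification and the hardness of approximation problems.
\newblock {\em Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{BFL91}
L.~Babai, L.~Fortnow, and C.~Lund.
\newblock Non-deterministic exponential time has two-prover interactive protocols.
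\newblock {\em Computational Complexity}, 1:3--40, 1991.

\bibitem{CEK02}
J.N. Cooper, R.B. Ellis, and A.B. Kahng.
\newblock Asymmetric binary covering codes.
\newblock {\em Journal of Combinatorial Theory, Series A}, 100(2):232--249, 2002. arXiv:math/0309081.

\bibitem{DW06}
V.G. De\u{\i}neko and G.J. Woeginger.
\newblock On the dimension of simple monotonic games.
\newblock {\em European Journal of Operational Research}, 170:315--318, 2006.

\bibitem{FEW09}
P.~Faliszewski, E.~Elkind, and M.~Wooldridge.
\newblock Boolean combinations of weighted voting games.
\newblock In {\em Proceedings of AAMAS}, pages 185--192, 2009.

\bibitem{FRS94}
L.~Fortnow, J.~Rompel, and M.~Sipser.
\newblock On the power of multi-prover interactive protocols.
\newblock {\em Theoretical Computer Science}, 134(2):545--557, 1994.

\bibitem{FM10}
J.~Freixas and D.~Marciniak.
\newblock On the notion of dimension and codimension of simple games.
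\newblock {\em Contributions to Game Theory and Management}, 3:67--81, 2010.

\bibitem{GS80}
R.L. Graham and N.J.A. Sloane.
\newblock Lower bounds for constant weight codes.
\newblock {\em IEEE Transactions on Information Theory}, 26(1):37--43, 1980.

\bibitem{Hal77}
G.~Hal\'asz.
\newblock Estimates for the concentration function of combinatorial number theory and probability.
\newblock {\em Periodica Mathematica Hungarica}, 8:197--211, 1977.

\bibitem{Joh74}
D.S. Johnson.
\newblock Approximation algorithms for combinatorial problems.
\newblock {\em Journal of Computer and System Sciences}, 9:256--278, 1974.

\bibitem{Kur20}
S.~Kurz.
\newblock A note on the growth of the dimension in complete simple games.
\newblock arXiv:2006.05193, 2020.

\bibitem{KMOS16}
S.~Kurz, X.~Molinero, M.~Olsen, and M.~Serna.
\newblock Dimension and codimension of simple games.
\newblock arXiv:1602.04328, 2016.

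\bibitem{KN16}
S.~Kurz and S.~Napel.
\newblock Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record.
\newblock {\em Optimization Letters}, 10(6):1245--1256, 2016.

\bibitem{LMS26}
E.~Ley, M.~Merkert, and H.~Strautz.
\newblock Determining the dimension of the EU Council voting rule.
\newblock arXiv:2611.37353, 2026.

\bibitem{LY94}
C.~Lund and M.~Yannakakis.
\newblock On the hardness of approximating minimization problems.
\newblock {\em Journal of the ACM}, 41(5):960--981, 1994.

\bibitem{Mur71}
S.~Muroga.
\newblock {\em Threshold Logic and Its Applications}.
\newblock Wiley, 1971.

\bibitem{OS17}
L.~O'Dwyer and A.~Slinko.
\newblock Growth of dimension in complete simple games.
\newblock {\em Mathematical Social Sciences}, 90:2--8, 2017.

\bibitem{OKM16}
M.~Olsen, S.~Kurz, and X.~Molinero.
\newblock On the construction of high-dimensional simple games.
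\newblock In {\em Proceedings of ECAI}, pages 880--885, 2016.

\bibitem{Raz98}
R.~Raz.
\newblock A parallel repetition theorem.
\newblock {\em SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem{TZ99}
A.D. Taylor and W.S. Zwicker.
\newblock {\em Simple Games: Desirability Relations, Trading, Pseudoweightings}.
\newblock Princeton University Press, 1999.

\bibitem{Woe21}
G.J. Woeginger.
\newblock The trouble with the second quantifier.
\newblock {\em 4OR}, 19:157--181, 2021.

\bibitem{ZL88}
Yu.A. Zuev and L.I. Lipkin.
\newblock Estimating the efficiency of threshold representations of Boolean functions.
\newblock {\em Cybernetics}, 24:713--723, 1988.

\bibitem{ZT83}
Yu.A. Zuev and V.N. Trishin.
\newblock A lower bound for the number of inequalities representing a monotone Boolean function of $n$ variables.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 23(3), 1983.

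\end{thebibliography}

\end{document}
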